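# Polar-First Momentum: A Sharp Stability Law for Orthogonalizing Before Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix optimizers such as Muon and PolarGrad combine two operations that do not commute: momentum averaging and orthogonalization. PolarGrad was proposed in both orders. Its polar-first version multiplies an average of past polar factors by the nuclear norm of the current gradient. We determine the largest learning rate at which this version is globally stable with exact gradients. Let $\beta$ be the momentum, let $L$ bound the curvature in the spectral norm, and let $\delta$ bound the relative variation of the Hessian. Up to absolute constants, the threshold is
$$\frac1L\min\Big\{1,\frac{1-\beta}{\delta^2}\Big\}.$$
On strongly convex quadratics, every learning rate below $2/L$ works for every $\beta$, and the constant $2$ is sharp as $\beta\to1$. An arbitrarily small departure from a quadratic, already on $3\times2$ matrices, sends the threshold to zero as $\beta\to1$. The momentum-first order has no such collapse. We also give an explicit smooth strongly convex function on which the polar-first method diverges from zero momentum and an open set of starting points. Without nuclear norm scaling, the same ratio $\delta^2/(1-\beta)$ determines the worst-case error floor.

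## 1 Introduction

Optimizers that orthogonalize matrix-valued updates have become serious competitors to Adam in neural network training. They are almost always run with momentum, so their designer must decide whether to orthogonalize before or after averaging. Orthogonal-SGDM [18] orthogonalizes first, and Muon [7] averages first. Lau, Long and Su [9] introduced PolarGrad, which scales the step by a nuclear norm so that it vanishes with the gradient, and they proposed it in both orders. Their *polar-first* iteration is
$$M_k=\beta M_{k-1}+(1-\beta)U_k,\qquad X_{k+1}=X_k-\gamma\,\nu_kM_k,\tag{PF}$$
where $U_k$ is the polar factor of $G_k=\nabla f(X_k)$ and $\nu_k$ is its nuclear norm.

This iteration has an unusual feature: past directions are weighted by the present gradient size. In terms of $D_k=\nu_kM_k$, it reads
$$D_k=\beta\,\frac{\nu_k}{\nu_{k-1}}\,D_{k-1}+(1-\beta)\nu_kU_k .$$
The effective momentum therefore exceeds one whenever the gradient grows quickly. The convergence theory in [9] does not cover momentum, and the experiments there are mixed. Polar-first momentum performs well on quadratic regression and less well in Qwen2.5 pre-training. We ask when this feedback is stable, and whether quadratic test problems can tell.

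**Contributions.** We show that stability is decided by comparing the variation of the Hessian with $\sqrt{1-\beta}$. We prove linear convergence for $\gamma L\le\frac1{200}\min\{1,(1-\beta)/\delta^2\}$ and construct divergent trajectories within a constant factor of this bound. The constants depend on neither the dimension nor the condition number. For quadratics we prove convergence on the whole range $\gamma L<2$, and show that this range is asymptotically exact. Thus both orders are safe on quadratics at the usual learning rates, but only the momentum-first order remains safe on nearby objectives when $\beta$ is close to one. This separation needs neither gradient noise nor ill-conditioned gradients. To our knowledge, these are the first convergence and divergence theorems for (PF).

**Notation.** The Frobenius inner product on $\mathbb R^{m\times n}$ is $\langle\cdot,\cdot\rangle$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm S}$ and $\|\cdot\|_*$. A *polar factor* of $G$ is any $U$ with $\|U\|_{\rm S}\le1$ and $\langle G,U\rangle=\|G\|_*$. This covers the usual conventions for singular $G$. Every such $U$ satisfies $U^\top G=P$ and $G=UP$, where $P=(G^\top G)^{1/2}$. Throughout, $\beta\in[0,1)$ and
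$$a:=1-\beta .$$
The initial buffer in (PF) satisfies $\|M_{-1}\|_{\rm S}\le1$, and hence $\|M_k\|_{\rm S}\le1$ for all $k$.

## 2 Related Work

### 2.1 Polar Gradient Methods and the Order of Momentum

Steepest descent in the spectral norm goes back to Carlson, Cevher and Carin [1]. Linear convergence of momentum-free PolarGrad under the Polyak–Łojasiewicz (PŁ) condition is proved in [9], and [10] treats all constant learning rates allowed by the descent lemma. Quadratics have since become a standard testing ground for polar updates [4, 6, 16]. Our results identify an instability that this testing ground misses.

The closest comparison of the two orders that we know is by Li, Zhang, Liu and Bao [12]. They explain the benefit of averaging first by the filtering of gradient noise. The effect studied here occurs with exact gradients of a fixed strongly convex function.

### 2.2 Stability of Momentum Methods

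In the parametrization of (PF), Polyak's heavy ball method [15] is stable on quadratics for $\gamma L<2(1+\beta)/(1-\beta)$, where $L$ is the largest Hessian eigenvalue. It can cycle on non-quadratic functions [5, 11], but it is safe on all $L$-smooth functions when $\gamma L<2$. The latter property extends to methods that apply a nonlinear map *after* averaging, by the energy arguments of Hamiltonian descent [13] and Lion-$\mathcal K$ [2].

Our proofs borrow several ideas. The proof of Theorem 3.3 adapts the auxiliary sequence used for heavy ball in [3]. Theorem 3.4 uses periodic relay oscillations, as in classical control theory [17]. The rotating trajectory in Theorem 3.5 is in the spirit of the cycles in [5]. Theorem 3.7 is a deterministic relative of the examples in [8], where an average of gradient signs points uphill.

## 3 Stability of Polar-First Momentum

### 3.1 Setting and Comparison with Momentum-First PolarGrad

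**Assumption 3.1.** The function $f:\mathbb R^{m\times n}\to\mathbb R$ is differentiable, with finite infimum $f^\star$. There are constants $L,\mu>0$ and $\delta\in[0,2]$, and a self-adjoint positive definite operator $\mathcal H$ with norm $\|Z\|_{\mathcal H}^2=\langle Z,\mathcal HZ\rangle$, such that for all $X,Z,W$:

1. $\|Z\|_{\mathcal H}^2\le L\|Z\|_{\rm S}^2$;
2. $|\langle\nabla f(X+Z)-\nabla f(X)-\mathcal HZ,\,W\rangle|\le\delta\|Z\|_{\mathcal H}\|W\|_{\mathcal H}$;
3. $\|\nabla f(X)\|_*^2\ge2\mu(f(X)-f^\star)$.

For twice differentiable $f$, condition 2 says that $(1-\delta)\mathcal H\preceq\nabla^2f\preceq(1+\delta)\mathcal H$. The case $\delta=0$ consists of all strongly convex quadratics. For $\delta<1$, the function is strongly convex and condition 3 holds for some $\mu$.

At the other end, the assumption includes the setting of [9]. A PŁ function that is $L_{\rm F}$-smooth in the Frobenius norm satisfies it with $\mathcal H=L_{\rm F}\,\mathrm{Id}$, $\delta=2$ and $L=rL_{\rm F}$, where $r=\min\{m,n\}$.

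**Definition 3.1 (Stability threshold).** Let $\Gamma(\beta,\delta)$ be the supremum of the numbers $c$ with the following property. In every dimension, for every $f$ satisfying Assumption 3.1 and every $\gamma\in(0,c/L)$, all trajectories of (PF) satisfy $f(X_k)\to f^\star$.

As in the study of heavy ball cycles [5], this definition allows an arbitrary initial state. Theorem 3.7 treats the zero buffer separately.

For comparison, *momentum-first* PolarGrad is
$$M_k=\beta M_{k-1}+aG_k,\qquad X_{k+1}=X_k-\gamma\|M_k\|_*V_k,\tag{MF}$$
where $V_k$ is a polar factor of $M_k$. The standard energy argument [2, 13] gives the following baseline.

**Proposition 3.1 (Momentum-first).** *Under Assumption 3.1, if $0<\gamma L<2/(1+\delta)$, then (MF) satisfies $f(X_k)\to f^\star$ for every $\beta$ and every initial state.*

### 3.2 Convergence Analysis

**Theorem 3.2 (Polar-first).** *Suppose that Assumption 3.1 holds and that*
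$$0<\gamma L\le\frac1{200}\min\Big\{1,\frac{1-\beta}{\delta^2}\Big\}.$$
*Then every trajectory of (PF) satisfies*
$$f(X_k)-f^\star\le C_0\Big(1-\frac{\min\{1-\beta,\gamma\mu\}}{32}\Big)^k$$
*for some $C_0$ independent of $k$. If $M_{-1}=0$, one can take $C_0=f(X_0)-f^\star+4\gamma\nu_0^2/(1-\beta)$.*

In the setting of [9], this gives $O(r\kappa_H/(1-\beta))$ iterations per constant-factor reduction of the bound, where $\kappa_H=L_{\rm F}/\mu$.

**Remark 3.1.** Both terms in the rate are needed. For the scalar function $\mu x^2/2$, we have $|x_{k+1}|\ge(1-\gamma\mu)|x_k|$. For an isotropic quadratic on $\mathbb R^{2\times1}$ centered at zero, each step multiplies $\det(X_k,M_k)$ by exactly $\beta$. Hence $\|X_k\|_{\rm F}\ge\beta^k|\det(X_0,M_0)|$.

On quadratics, the entire range of learning rates of momentum-free PolarGrad remains available.

**Theorem 3.3 (Quadratics).** *Suppose that Assumption 3.1 holds with $\delta=0$. If $0<\gamma L<2$, then every trajectory of (PF) converges linearly to the minimizer, for every $\beta\in[0,1)$.*

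### 3.3 Divergence Analysis

We say that a trajectory *diverges exponentially* if $\|X_k\|_{\rm F}\ge cR^k$ for some $c>0$, some $R>1$ and all large $k$.

**Theorem 3.4 (Sharpness on quadratics).** *There is an absolute constant $C$ such that, for every $\beta$, the following holds for some $N$. On $f(X)=\frac12\|X\|_{\rm F}^2$ with $X\in\mathbb R^{N\times N}$ and $L=N$, (PF) has an exponentially divergent trajectory with nonsingular gradients and*
$$\gamma L\le2+C\sqrt{1-\beta}.$$

For $\beta=0.95$, the construction has $N=10$ and gives $2\le\Gamma(0.95,0)<2.36$. The corresponding threshold for heavy ball is $78$.

**Theorem 3.5 (Nearly quadratic objectives).** *There is an absolute constant $A$ with the following property. Let $0<\delta\le\frac12$ and $1-\beta\le\delta^2/A^2$. Then some $f:\mathbb R^{3\times2}\to\mathbb R$ satisfies Assumption 3.1 with $\mathcal H=\mathrm{Id}$ and $L=2$, and (PF) with*
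$$\gamma L=\frac{12A^2}{7}\cdot\frac{1-\beta}{\delta^2}$$
*has a trajectory with $\|X_k\|_{\rm F}=(2-\beta)^k\|X_0\|_{\rm F}>0$. Every gradient along it has full rank and condition number at most $7$.*

The Hessian condition number in this example is at most $(1+\delta)/(1-\delta)$. Both kinds of anisotropy distinguished in [9] are therefore mild. Multiplying $f$ by a constant smaller than one extends either example to every larger learning rate. Combining the four theorems gives our main result.

**Corollary 3.6 (Stability law).** *There is an absolute constant $C$ such that, for all $\beta\in[0,1)$ and $\delta\in[0,2]$,*
$$\frac1{200}\min\Big\{1,\frac{1-\beta}{\delta^2}\Big\}\le\Gamma(\beta,\delta)\le C\min\Big\{1,\frac{1-\beta}{\delta^2}\Big\}.$$
*Moreover, $2\le\Gamma(\beta,0)\le2+C\sqrt{1-\beta}$.*

The trajectories in Theorems 3.4 and 3.5 start with a nonzero buffer. The factor $1-\beta$ is also necessary under the standard initialization, and a single function shows this.

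**Theorem 3.7 (Divergence from zero momentum).** *There is a strongly convex $f:\mathbb R^{500\times500}\to\mathbb R$, satisfying Assumption 3.1 with $\mathcal H=\mathrm{Id}$, $\delta=1$ and $L=500$, with the following property. Whenever*
$$10^4(1-\beta)\le\gamma\le\tfrac12,$$
*(PF) with $M_{-1}=0$ diverges exponentially for all $X_0$ in a nonempty open set.*

Fix any $\gamma<1/500$. On this function, (MF) converges for every $\beta$, whereas (PF) diverges from an open set once $\beta$ is close enough to one.

### 3.4 Other Scalings of the Polar Factor

**Remark 3.2 (Moving the nuclear norm).** One might try to repair (PF) by placing some or all of the nuclear norm inside the average:
$$M_k=\beta M_{k-1}+a\nu_k^\alpha U_k,\qquad X_{k+1}=X_k-\gamma\nu_k^{1-\alpha}M_k,\qquad\alpha\in[0,1].$$
Theorem 3.5 holds for each of these iterations, as the end of its proof shows.

If the nuclear norm is removed altogether, we obtain the full-batch form of Orthogonal-SGDM [18]:
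$$M_k=\beta M_{k-1}+aU_k,\qquad X_{k+1}=X_k-\eta M_k.\tag{OM}$$
The instability now appears as a higher error floor.

**Theorem 3.8 (Error floor without scaling).** *Under Assumption 3.1, every trajectory of (OM) with $\eta>0$ and $\|M_{-1}\|_{\rm S}\le1$ satisfies*
$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\nu_k\le18\,\eta L\Big(1+\frac{\delta^2}{1-\beta}\Big).$$
*For all $\beta$, $\delta$ and $\eta$, this bound is attained up to an absolute constant.*

## 4 An Energy View of the Two Orders

The following formal calculation explains the form of the threshold. It is not used in the proofs.

The energy of (MF) is $f$ plus a multiple of $\|M\|_*^2$. It does not involve the Hessian, so it is insensitive to changes in curvature. For (PF), put $b=\gamma/a$ and pass to continuous time:
$$\dot X=-b\nu M,\qquad\dot M=U-M.$$
Since $\dot\nu=-b\nu\langle U,\nabla^2f\,M\rangle$, the natural potential is $\log\nu$. The matching kinetic energy is $q/2$, where $q=b\|M\|_{\mathcal H}^2$. Indeed,
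$$\frac{d}{dt}\Big(\log\nu+\frac q2\Big)=-q-b\langle U,(\nabla^2f-\mathcal H)M\rangle\le-q+\delta\sqrt{bLq}.$$

This kinetic energy is measured by the Hessian, so a varying Hessian can inject energy. In a sustained oscillation, $q$ is of order one. Dissipation then dominates when $\delta^2bL$ is small, which is the condition $\gamma L\lesssim(1-\beta)/\delta^2$. The other restriction, $\gamma L\lesssim1$, comes from discrete time.

## 5 Proofs

### 5.1 Proofs for Sections 3.1 and 3.2

Integrating condition 2 of Assumption 3.1 gives
$$f(X+Z)\le f(X)+\langle\nabla f(X),Z\rangle+\tfrac{1+\delta}2\|Z\|_{\mathcal H}^2.\tag{1}$$

**Proof of Proposition 3.1.** Put $n_k=\|M_k\|_*$. Then $a\langle G_k,V_k\rangle\ge n_k-\beta n_{k-1}$, and
$$n_k(n_k-\beta n_{k-1})\ge an_k^2+\tfrac\beta2(n_k^2-n_{k-1}^2).$$
By (1), the quantity $f(X_k)+\frac{\gamma\beta}{2a}n_{k-1}^2$ decreases at step $k$ by at least $\gamma(1-\frac{(1+\delta)\gamma L}2)n_k^2$. Hence $n_k\to0$, and $\nu_k\le(n_k+\beta n_{k-1})/a\to0$. Condition 3 finishes the proof. ∎

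In the next lemma and the proof that follows it, unprimed quantities refer to step $k$ and primed quantities to step $k+1$. Write
$$h=\|M\|_{\mathcal H}^2\le L,\qquad w=\langle G,M\rangle\in[-\nu,\nu].$$

**Lemma 5.1.** *Under Assumption 3.1, if $X'=X-sM$ with $s\ge0$ and $M'=\beta M+aU'$, then*
$$f'\le f-sw+\tfrac32s^2h,\tag{2}$$
$$\nu-3sL\le\nu'\le\nu-s\langle U',\mathcal HM\rangle+s\delta\sqrt{Lh},\tag{3}$$
$$h'\le h+2a\langle U',\mathcal HM\rangle-2ah+4a^2L,\tag{4}$$
$$w'\ge w-aw+a\nu'-3sh.\tag{5}$$

*Proof.* We use $1+\delta\le3$ throughout. Inequality (2) follows from (1). For (3), apply condition 2 to
$$\nu+\langle G'-G,U\rangle\le\nu'\le\nu+\langle G'-G,U'\rangle.$$
For (4), expand $M'=M+a(U'-M)$ and use $\|U'-M\|_{\mathcal H}^2\le4L$. Finally, $w'=a\nu'+\beta\langle G',M\rangle$ and $\langle G',M\rangle\ge w-3sh$, which gives (5). ∎

**Proof of Theorem 3.2.** Put $c_0=1/200$ and define
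$$q=\frac{\gamma h}a,\qquad E=\nu e^{q/2},\qquad Z=E-\frac w8,\qquad\mathcal V=\frac{Z^2}2+\frac a{8\gamma}(f-f^\star).$$
We have $aq\le c_0$, $0\le E-\nu\le qE/2$ and $\frac78E\le Z\le\frac98E$. We apply Lemma 5.1 with $s=\gamma\nu$.

*Step 1: the energy.* The hypothesis on $\gamma$ gives
$$\gamma\delta\sqrt{Lh}\le a\sqrt{c_0q}\le a(q/8+2c_0).$$
Combine (3) and (4), using $1+x\le e^x$. The terms $\langle U',\mathcal HM\rangle$ cancel, leaving
$$E'\le E\,e^{-7aq/8}e^{4ac_0}\le E+a\big(-\tfrac34q+5c_0\big)E.$$
The last inequality uses $e^{-7aq/8}\le1-\frac34aq$ and $e^{4ac_0}\le1+5ac_0$.

*Step 2: the cross term.* By (5) and the lower bound in (3),
$$w-w'\le a(w-\nu+3c_0\nu+3q\nu).$$
Using $E-qE/2\le\nu\le E$ and $43c_0/8\le1/32$, we obtain
$$Z'\le Z+aB,\qquad B:=\frac w8-\Big(\frac{5q}{16}+\frac3{32}\Big)E.$$
Since $Z'\ge0$, it follows that $\frac12(Z'^2-Z^2)\le a(ZB+\frac a2B^2)$. Here
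$$ZB\le\frac{Zw}8-\Big(\frac{35q}{128}+\frac{84}{1024}\Big)E^2.$$
Also $|B|\le(\frac{5q}{16}+\frac7{32})E$ and $aq\le c_0$, so
$$\frac a2B^2\le\Big(\frac q{2048}+\frac{49}{1024}\Big)E^2.$$

*Step 3: the objective.* By (2),
$$\frac{f'-f}{8\gamma}\le-\frac{\nu w}8+\frac{E^2}{1024}.$$
Furthermore, $(Z-\nu)w=(E-\nu)w-w^2/8\le qE^2/2$. Adding the bounds gives
$$\frac{\mathcal V'-\mathcal V}a\le\Big[\Big(\frac1{16}+\frac1{2048}-\frac{35}{128}\Big)q-\frac{34}{1024}\Big]E^2\le-\frac{E^2}{32}.$$
Condition 3 implies
$$\mathcal V\le\Big(\frac{81}{128}+\frac a{16\gamma\mu}\Big)E^2\le\max\Big\{1,\frac a{\gamma\mu}\Big\}E^2.$$
Hence $\mathcal V'\le(1-\min\{a,\gamma\mu\}/32)\mathcal V$, and the claim holds with $C_0=8\gamma\mathcal V_0/a$. If $M_{-1}=0$, then $w_0=a\nu_0$ and $q_0\le ac_0$. Thus $Z_0\le\nu_0$, which gives the stated constant. ∎

**Proof of Theorem 3.3.** Translate and rescale so that $f(X)=\frac12\|X\|_{\mathcal H}^2$, $L=1$ and $\gamma<2$. Put $b=\gamma/a$. Once some $\nu_k$ vanishes, the iterates stay at the minimizer. Fix any $K$ with $\nu_0,\dots,\nu_K>0$.

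*Step 1: an average over the future.* Define, backward in time,
$$\Phi_{K+1}=\nu_K,\qquad\Phi_k=a\nu_k+\beta\Phi_{k+1},\qquad\rho_k=\nu_k/\Phi_k\qquad(0\le k\le K).$$
Let $Y_k=X_k-b\beta\Phi_kM_{k-1}$. Substituting (PF) gives
$$Y_{k+1}=X_k-b\Phi_kM_k=Y_k-\gamma\Phi_kU_k.\tag{6}$$
For $1\le k\le K$, inequality (3) says that $-\gamma\langle U_k,\mathcal HM_{k-1}\rangle\ge\nu_k/\nu_{k-1}-1$. Therefore
$$\langle\mathcal HY_k,U_k\rangle\ge\nu_k+\frac\beta a\Phi_k\Big(\frac{\nu_k}{\nu_{k-1}}-1\Big)=\Phi_k+\frac{\Phi_k}a\Big(\frac{\rho_k}{\rho_{k-1}}-1\Big)\ge\Phi_k+\frac{\Phi_k}a\log\frac{\rho_k}{\rho_{k-1}}.\tag{7}$$
The equality uses $\Phi_{k-1}=a\nu_{k-1}+\beta\Phi_k$.

*Step 2: descent.* Set $\mathcal W_k=f(Y_k)+b\Phi_k^2\log\rho_{k-1}$. By (6) and (7),
$$\mathcal W_{k+1}-\mathcal W_k\le-\gamma\Big(1-\frac\gamma2\Big)\Phi_k^2+b(\Phi_{k+1}^2-\Phi_k^2)\log\rho_k.$$
The last term is nonpositive, because $\Phi_k$ lies between $\nu_k$ and $\Phi_{k+1}$. Since $\rho_K=1$, we have $\mathcal W_{K+1}\ge0$. With $\sigma=\|X_0\|_{\mathcal H}\ge\nu_0$, summation gives
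$$0\le\gamma\Big(1-\frac\gamma2\Big)\sum_{k=1}^K\Phi_k^2\le\mathcal W_1\le\frac12(\sigma+b\Phi_0)^2+b\Phi_1^2\log\frac{\nu_0}{\Phi_0}.\tag{8}$$

*Step 3: removing the dependence on the future.* If $\Phi_0>\sigma$, then $\Phi_1\ge\Phi_0$, and (8) yields
$$0\le\tfrac12(1+b)^2+b\log(\sigma/\Phi_0).$$
So in all cases $\Phi_0\le\sigma\exp((1+b)^2/(2b))$. The logarithmic term in (8) can be positive only if $\Phi_1\le\Phi_0<\nu_0$, and it is then at most $b\sigma^2$.

Since $\nu_k\le\Phi_k/a$, we conclude that $\sum_{k\le K}\nu_k^2\le C_1\sigma^2$, where $C_1$ depends only on $\beta$ and $\gamma$. This bound is uniform in $K$ and in the initial buffer, so it can be restarted at any time. By condition 3, the tails $T_k=\sum_{j\ge k}f(X_j)$ satisfy
$$T_k\le C_2f(X_k)=C_2(T_k-T_{k+1})$$
for a constant $C_2>1$. Thus $T_{k+1}\le(1-1/C_2)T_k$. ∎

### 5.2 Proofs for Section 3.3

**Proof of Theorem 3.4.** For $\beta=0$, take $N=1$ and $\gamma$ slightly above $2$. Otherwise write $\beta=e^{-\ell}$ and $\tau_N=\tanh(N\ell/2)$. Call a sequence *antiperiodic* if a shift by $N$ changes its sign.

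Let $(u_k)$ be antiperiodic with $u_1=\dots=u_N=1$. The antiperiodic solution of $m_k=\beta m_{k-1}+au_k$ is given by
$$m_k=1-\frac{2\beta^k}{1+\beta^N}\qquad(0\le k\le N).$$
It increases from $-\tau_N$ to $\tau_N$ on this range. For $R\ge1$, let $(y_k)$ be the unique antiperiodic solution of $Ry_{k+1}=y_k-m_k$. It depends continuously on $R$. If $y_1,\dots,y_N>0$, then
$$X_k=R^k\operatorname{Diag}(y_{k+1},\dots,y_{k+N}),\qquad M_k=\operatorname{Diag}(m_{k+1},\dots,m_{k+N})$$
is a trajectory of (PF) with $\gamma=1/\sum_{i=1}^Ny_i$, because $\nu_k=R^k\sum_{i=1}^Ny_i$. It suffices to verify positivity and bound $\gamma L$ at $R=1$, and then increase $R$ slightly.

At $R=1$, the antiperiodic sequence $\zeta_k=y_k-\frac\beta am_{k-1}$ satisfies
$$\zeta_{k+1}=y_k-m_k/a=\zeta_k-u_k.$$
Hence $\zeta_k=N/2+1-k$ for $1\le k\le N+1$, and
$$y_1=\frac N2-\frac{\beta\tau_N}a,\qquad y_N=\frac{\tau_N}a-\frac N2.$$
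We have $y_1>0$, because $\tau_N<N\ell/2$ and $\beta\ell\le a$. The sequence $y_1,\dots,y_N$ is concave, so it is positive whenever $\tau_N>aN/2$. Using $\sum_{k=1}^N\zeta_k=N/2$ and $\sum_{k=0}^{N-1}m_k=y_0-y_N=-2y_N$, we find
$$\gamma L=\frac2{1-4\beta y_N/(aN)}.\tag{9}$$

The choice $N=1$ is always admissible and gives $\gamma L=2(1+\beta)/a$. This proves the theorem for $\beta$ bounded away from one.

For $\beta$ near one, take the largest $N$ with $\tau_N>aN/2$. Since $\tau_{N+1}\le a(N+1)/2$ and $\ell\ge a$,
$$y_N\le\frac12-\frac{\tau_{N+1}-\tau_N}a\le\frac12-\frac\ell{2a}(1-\tau_{N+1}^2)\le\frac{\tau_{N+1}^2}2\le\frac{a^2N^2}2.$$
At $x=N\ell/2$, we have $\tanh(x)/x>a/\ell\ge1-\ell/2$. The function $\tanh(x)/x$ is decreasing and equals $1-x^2/3+O(x^4)$ near zero, so $x=O(\sqrt\ell)$. Therefore $4\beta y_N/(aN)\le2aN=O(\sqrt a)$, and (9) proves the claim. ∎

**Proof of Theorem 3.5.** We first construct a rotating and expanding trajectory, and then a function with the required gradients. Put
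$$\varepsilon=\delta/A,\qquad\omega=a/\varepsilon\le\varepsilon,$$
and fix any $R\in[1,1+a]$. All implied constants below are absolute, and $A$ is chosen large enough.

*Step 1: coordinates.* Identify $z\in\mathbb C^3$ with the real $3\times2$ matrix of the map
$$\mathbb C\ni v\longmapsto\Big(\frac{z_1v+\overline{z_2v}}{\sqrt2},\ \operatorname{Im}(z_3v)\Big)\in\mathbb C\times\mathbb R.$$
This is a real-linear isometry for the Frobenius norm. Direct substitution gives three facts.

- The image of $v$ has squared length $\frac12|z|^2|v|^2+\frac12\operatorname{Re}((2z_1z_2-z_3^2)v^2)$. Hence $u=\frac{\sqrt2}9(4,5,2\sqrt{10})$ has orthonormal columns.
- For $p\in\mathbb R$ and $\xi\in\mathbb C$, the map $P:v\mapsto pv+\overline{\xi v}$ is symmetric, with eigenvalues $p\pm|\xi|$. The matrix product $uP$ corresponds to $pu+\xi\tilde u$, where $\tilde u=(u_2,u_1,-u_3)$.
- Let $(n_1,n_2,n_3)=(4,-2,1)$ and $(T_\theta z)_j=e^{in_j\theta}z_j$. Then $T_\theta$ rotates the input plane by $\theta$ and the output plane $\mathbb C$ by $3\theta$. It therefore preserves singular values and commutes with taking polar factors.

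At $p=7/12$ and $\xi=-5/12$, the matrix $P$ has eigenvalues $1$ and $1/6$. The product $uP$ is then the vector $x^\circ$ with entries $x_j^\circ=u_j/n_j^2$.

*Step 2: the position and the gradient.* Define
$$x_j=\frac{\omega^2u_j}{(1-Re^{in_j\omega})(1-\beta e^{-in_j\omega})}.\tag{10}$$
Since $a=\varepsilon\omega$ and $\omega\le\varepsilon$, the two factors in the denominator are $-in_j\omega(1+O(\varepsilon))$ and $in_j\omega(1+O(\varepsilon))$. Thus $x=x^\circ+O(\varepsilon)$.

Let $\dot x=(in_jx_j)_j$ be the tangent to the rotation at $x$. We seek $g=x^\circ+i\tau\tilde u$, with $\tau$ real, such that
$$\langle g,\dot x\rangle=\sum_jn_j\operatorname{Im}(g_j\overline{x_j})=0.$$
This equation is affine in $\tau$. Its constant term is $O(\varepsilon)$, and its slope is
$$\tfrac14u_1u_2-\tfrac12u_1u_2-u_3^2+O(\varepsilon)=-\tfrac{10}9+O(\varepsilon).$$
It therefore has a solution $\tau=O(\varepsilon)$. Now $g=uP$ with $p=7/12$ and $\xi=-5/12+i\tau$. For small $\varepsilon$, the matrix $g$ has full rank, polar factor $u$, nuclear norm $7/6$ and condition number at most $7$. Moreover, $g-x=O(\varepsilon)$ is orthogonal to $\dot x$.

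*Step 3: the objective.* Let $\varphi_1,\dots,\varphi_5$ be the functions
$$|z_1|^2,\qquad|z_2|^2,\qquad|z_3|^2,\qquad\frac{\operatorname{Im}(z_1\overline{z_3}^{\,4})}{|z|^3},\qquad\frac{\operatorname{Im}(z_2z_3^2)}{|z|},$$
extended by zero at the origin. They are invariant under $T_\theta$, positively homogeneous of degree two, and smooth away from the origin. In particular, their gradients are globally Lipschitz.

These gradients are linearly independent at $x^\circ$. The first three span the real vectors, and the last two are purely imaginary. Of the last two, only $\nabla\varphi_4$ has a nonzero first entry, and only $\nabla\varphi_5$ has a nonzero second entry.

By continuity, the gradients are uniformly independent at $x$ for small $\varepsilon$. By invariance, they are orthogonal to $\dot x$, so they form a basis of the five-dimensional space $\dot x^\perp$. We can thus write $g-x=\sum_lc_l\nabla\varphi_l(x)$ with $c_l=O(\varepsilon)$. Set
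$$f(z)=\tfrac12|z|^2+\sum_{l=1}^5c_l\varphi_l(z).$$
Then $\nabla f(x)=g$, and $\nabla f-\mathrm{Id}$ is $O(\varepsilon)$-Lipschitz. For large $A$ its Lipschitz constant is at most $\delta$, so Assumption 3.1 holds.

*Step 4: the trajectory.* Let $X_k=R^kT_{k\omega}x$. Homogeneity and invariance give $U_k=T_{k\omega}u$ and $\nu_k=\frac76R^k$. Put
$$M_k=a\sum_{l\ge0}\beta^lT_{(k-l)\omega}u,\qquad\text{so that}\qquad(M_k)_j=\frac{a\,e^{in_jk\omega}u_j}{1-\beta e^{-in_j\omega}}.$$
These matrices have spectral norm at most one and satisfy the momentum recursion. By (10), the position update holds when $\frac76\gamma a=\omega^2$. This is the stated learning rate. Taking $R=1+a$ proves the theorem.

For Remark 3.2, replace $\beta$ by $\beta R^{-\alpha}=1-O(a)$ in (10) and in the formula for $M_k$, and multiply $M_k$ by $\nu_k^\alpha$. All estimates are unchanged. ∎

**Proof of Corollary 3.6.** The lower bounds are Theorems 3.2 and 3.3. Theorem 3.4 gives
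$$\Gamma(\beta,\delta)\le\Gamma(\beta,0)\le2+C\sqrt a.$$
For $\delta>0$, put $\delta'=\min\{\delta,\frac12\}\ge\delta/4$. If $a\le\delta'^2/A^2$, Theorem 3.5 gives $\Gamma(\beta,\delta)=O(a/\delta^2)$. Otherwise $a/\delta^2\ge1/(16A^2)$, and the displayed bound suffices. ∎

**Proof of Theorem 3.7.** Put $d=500$, $\Lambda=40d$ and $\mu=1/(2000d)$. For $1\le i\le d$, let $\phi_i$ be the $C^1$ piecewise quadratic function that vanishes on $(-\infty,1]$ and satisfies
$$\phi_i''=1\ \text{ on }\bigcup_{j\ge0,\ j\equiv i\ (\mathrm{mod}\ d)}(\Lambda^j,\Lambda^{j+1}),\qquad\phi_i''=0\ \text{ almost everywhere else}.$$
Then $\sum_i\phi_i'(s)=(s-1)_+$. Define
$$s_i(X)=X_{ii}-\frac{\operatorname{tr}X}{4d},\qquad f(X)=\sum_{i=1}^d\phi_i(s_i(X))-\frac{\operatorname{tr}X}{4d}+\frac\mu2\|X\|_{\rm F}^2.$$
The linear map $X\mapsto(s_i(X))_i$ has norm one. Hence $f$ is $\mu$-strongly convex and $(1+\mu)$-smooth in the Frobenius norm, and Assumption 3.1 holds as stated. The gradient is $G=G^\circ+\mu X$, where
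$$G^\circ=\operatorname{Diag}\Big(\phi_i'(s_i)-\frac S{4d}\Big)_{i},\qquad S=1+\sum_i\phi_i'(s_i).$$
We will see that each diagonal entry of the gradient is negative most of the time. The averaged polar factor then drives all diagonal entries of $X$ upward.

*Step 1: loading the buffer.* Start from $X_0=\xi_0I$ with $\xi_0<0$. While $\xi_k<4/3$, the iterate $X_k=\xi_kI$ has gradient $-\mu(500-\xi_k)I$. Therefore
$$M_k=-(1-\beta^{k+1})I,\qquad500-\xi_{k+1}=(500-\xi_k)\Big(1-\frac{\gamma(1-\beta^{k+1})}{2000}\Big).$$
At the first time that $\xi_k\ge1$, we have $\xi_k<9/8$. This time tends to infinity as $\xi_0\to-\infty$. Choose $-\xi_0$ large, relabel this time as zero, and let $t_0\in[1,9/8)$ be the value reached. The state now satisfies
$$t_0/2<s_i(X_0)<t_0,\qquad\|X_0\|_{\rm S}<2t_0,\qquad(M_{-1})_{ii}<-0.98\qquad(1\le i\le d).\tag{11}$$
All earlier gradients are nonsingular, so this state depends continuously on the original starting point. Hence (11) holds for an open set of starting points.

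Put $t_{k+1}=t_k+\gamma\nu_k$. We prove by induction that
$$t_k/2\le s_i(X_k)\le t_k\quad(1\le i\le d),\qquad\|X_k\|_{\rm S}\le2t_k.\tag{12}$$

*Step 2: the polar factor at a time satisfying (12).* Drop the time index. Monotonicity of the $\phi_i'$ gives $t/2\le S\le t$. Call $i$ *active* if $\log_\Lambda t\in[j,j+2)$ for some integer $j\equiv i\pmod d$. Exactly two indices are active.

For an inactive index, $\phi_i'(s_i)\le t/\Lambda$, so
$$\sigma:=-G_{ii}^\circ\ge\frac t{8d}-\frac t{40d}=\frac t{10d}.$$
Also $\|\mu X\|_{\rm S}\le t/(1000d)$ and $\|G^\circ\|_*\le5S/4$. Consequently,
$$t/11\le\nu\le1.3\,t.\tag{13}$$

Let $e$ be the coordinate vector of an inactive index $i$. Then $Ge=-\sigma e+r_1$ and $G^\top e=-\sigma e+r_2$, with $|r_1|,|r_2|\le\sigma/100$. Using $U^\top G=P$ and $G^\top=PU^\top$, we obtain
$$(P+\sigma I)(e+U^\top e)=U^\top r_1+r_2.$$
Since $P\succeq0$, this gives $|e+U^\top e|\le0.02$. Hence $U_{ii}\le-0.98$.

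*Step 3: averaging.* Suppose that (12) holds up to time $k$, and put $\lambda=\ln\Lambda\in(9,10)$. By (13), each step increases $\ln t$ by an amount between $\gamma/12$ and $1.3\gamma$.

A fixed index $i$ is active on intervals of length $2\lambda$ in $\ln t$, separated by gaps of length $498\lambda$. Each active period therefore contains at most $25\lambda/\gamma$ steps, and successive periods are at least $T=380\lambda/\gamma$ steps apart. It follows that
$$a\sum_{j=0}^k\beta^{k-j}\mathbf 1\{i\text{ is active at time }j\}\le\frac{25\lambda a}\gamma\sum_{l\ge0}e^{-alT}\le\frac{25\lambda a}\gamma\Big(1+\frac1{aT}\Big)\le\frac{250a}\gamma+\frac{25}{380}<0.1.$$
Together with (11) and Step 2, this gives $-1\le(M_k)_{ii}\le-0.98+0.2<-\frac34$ for every $i$. Thus
$$s_i(X_{k+1})-s_i(X_k)=\gamma\nu_k\Big(-(M_k)_{ii}+\frac{\operatorname{tr}M_k}{4d}\Big)\in\Big[\frac{\gamma\nu_k}2,\gamma\nu_k\Big].$$
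Also $\|X_{k+1}-X_k\|_{\rm S}\le\gamma\nu_k$. This proves (12) at time $k+1$.

Finally, (13) gives $t_k\ge(1+\gamma/11)^k$, and (12) gives $\|X_k\|_{\rm S}\ge\frac45s_i(X_k)\ge\frac25t_k$. ∎

### 5.3 Proofs for Section 3.4

**Proof of Theorem 3.8.** Apply Lemma 5.1 with $s=\eta$. By (3), (4) and $\delta\sqrt{Lh}\le(h+\delta^2L)/2$, the quantity $\nu+\eta h/(2a)$ increases in one step by at most
$$\eta\big(-h/2+2aL+\delta^2L/2\big).$$
Define
$$\Psi=9\Big(\nu+\frac{\eta h}{2a}\Big)-w+\frac a\eta(f-f^\star)\ge0.$$
By (2) and (5),
$$\Psi'-\Psi\le-a\nu'+\Big(-\frac92+3+\frac{3a}2\Big)\eta h+18a\eta L+\frac92\eta L\delta^2.$$
The coefficient of $h$ is nonpositive. Summing and dividing by $aK$ proves the upper bound.

For sharpness, take $R=1$ in the constructions for Theorems 3.4 and 3.5, choosing between them as in Corollary 3.6. For $\beta=0$, use the scalar example with $\gamma=2$. We obtain a trajectory of (PF) with constant $\nu_k=\nu>0$ and $\gamma L\le C\min\{1,a/\delta^2\}$.

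The objective is positively homogeneous of degree two, so we may rescale the iterates until $\gamma\nu=\eta$. The result is a trajectory of (OM) with
$$\nu=\frac\eta\gamma\ge\frac{\eta L}C\max\Big\{1,\frac{\delta^2}a\Big\}.\qquad∎$$

## 6 Discussion

At learning rates of order $1/L$, polar-first momentum is globally stable when its memory $1/(1-\beta)$ is at most of order $1/\delta^2$. A longer memory requires a proportionally smaller learning rate. The momentum-first order has no such restriction, and the restriction disappears on quadratics.

The convergence proofs use only the duality between the spectral and nuclear norms. They therefore apply unchanged to any norm and its steepest descent direction, including the entrywise sign.

Our results are worst-case statements, and most constants have not been optimized. They do not contradict the successful use of larger learning rates in the quadratic experiments of [9]. The sharp dependence on $\delta$ and the sharpness of the constant $2$ are proved for arbitrary initial buffers. For the zero buffer, we prove necessity of the factor $1-\beta$ only at constant $\delta$.

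The sharp threshold for vector parameters also remains open. In that case, (PF) resembles the Fletcher–Reeves method [14] with a first power of the ratio of gradient norms in place of its square. Stochastic gradients and inexact polar factors are further natural extensions.
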